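# LEARNING DISCRETE LAMBEK GRAMMARS FROM PROOF STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besombes and Marion proved that discrete classical categorial grammars, in which a word may have any number of types, can be learned from positive structured examples. They asked whether discreteness extends to the Lambek calculus. We show that it does, although the two direct generalizations are unlearnable. The key is a flat normal form for Lambek grammars, which preserves their proof structures exactly. The resulting discrete Lambek grammars are identified in the limit by a quadratic-time algorithm. They include the discrete classical grammars and, up to equivalence, all rigid Lambek grammars. Unlike discrete classical grammars, they generate every context-free language without the empty word. On examples from an arbitrary Lambek grammar, the algorithm converges to the least discrete approximation from above.

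**Mathematics Subject Classification.** 68Q32, 03B47, 68Q42.

**Keywords and phrases.** Lambek calculus, proof nets, lexical ambiguity, identification in the limit, positive examples.

## 1. Introduction

Rigid classical categorial grammars, which give one type to each word, are learned from structured examples by unification [7, 12]. They lack two things that natural language calls for: lexical ambiguity, and the hypothetical reasoning by which the Lambek calculus describes extraction. Each has been added separately. Besombes and Marion [4] allow unbounded ambiguity in classical grammars. They require the lexicon to be *flat* (all arguments are primitive) and *discrete* (no two types of a word differ in just one variable occurrence). Bonato and Retoré [5, 6] learn Lambek grammars from proofs, provided that they are rigid. Béchet and Foret [3] treat the non-associative calculus, with a bound on ambiguity fixed in advance. Some structure in the examples is necessary, since even rigid Lambek grammars cannot be learned from strings [9].

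Whether discreteness extends to the Lambek calculus is the question left open in [4, Sect. 6]. There are real obstacles. Classical grammars are flattened by giving a primitive name to each complex argument, and this destroys the proofs that use hypotheses. Moreover, the natural deduction proofs of a Lambek grammar need not form a regular tree language [22]. We shall see that both direct generalizations, one stated on types and the other on subproofs, are unlearnable (Prop. 5.3).

We therefore leave the proof tree aside. We explore the axiom links between the words depth first, always taking the longest link. Every Lambek grammar can be rewritten so that only the links of the resulting tree carry variables, and a condition on individual types forces this to happen in every proof. We take that condition as the definition of flatness. Discreteness can then be defined just as in [4], with the following results.

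1. Every Lambek grammar has the same proof structures as a flat one (Thm. 4.7).
2. Discrete Lambek grammars include the discrete classical grammars and, up to equivalence, the rigid Lambek grammars (Thm. 6.1). For every Lambek grammar there is a discrete one with the same sentences and the same λ-terms up to η-conversion (Thm. 6.2).
3. Discrete Lambek grammars are identifiable from proof structures with atomic axioms, by an algorithm that runs in quadratic time. For types of bounded size, a characteristic sample has linearly many elements in the number of entries. For any Lambek grammar, the algorithm converges to the least discrete language containing the target (Thm. 7.4).
4. Identification, with polynomial time per conjecture, remains possible when the axioms are not atomic (Thm. 7.6).

To our knowledge, this is the first polynomial-time learning result that combines the full product-free Lambek calculus with unbounded lexical ambiguity.

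## 2. Lambek grammars

### 2.1. Trees

A *tree grammar* consists of rules $B\to \ell(B_1,\dots,B_k)$ and a start symbol. The languages generated by finite tree grammars are called *regular*. They are effectively closed under Boolean operations, and their equality is decidable [8]. A *context* $c[\diamond]$ is a tree with one hole at a leaf. A nonterminal $B$ *fits* $c$ if the start symbol derives $c[B]$.

### 2.2. Types

Types are built with $/$ and $\backslash$ from primitive types, among which is the sentence type $s$. In $B/A$ and $A\backslash B$, we call $A$ an *argument*. The *shape* of a type is obtained by replacing each primitive type by $\bullet$.

An occurrence of a primitive type, or of $\bullet$, is a *port*. We order the ports and give each an integer *degree*, as in pregroups [16]:

- a primitive type has one port, of degree $0$;
- the ports of $B/A$ are those of $B$, followed by those of $A$ in reverse order with their degrees lowered by $1$;
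- the ports of $A\backslash B$ are those of $A$ in reverse order with their degrees raised by $1$, followed by those of $B$.

The *head* of a primitive type is its port. The head of $B/A$ or $A\backslash B$ is that of $B$, and it *governs* the head of $A$. Ports of even degree are *producers* and ports of odd degree are *demands*.

### 2.3. Grammars and languages

The product-free Lambek calculus [15] has the axioms $A\vdash A$ and the rules

$$
\frac{\Gamma,A\vdash B}{\Gamma\vdash B/A}\qquad
\frac{A,\Gamma\vdash B}{\Gamma\vdash A\backslash B}\qquad
\frac{\Delta\vdash A\quad \Gamma,B,\Gamma'\vdash C}{\Gamma,B/A,\Delta,\Gamma'\vdash C}\qquad
\frac{\Delta\vdash A\quad \Gamma,B,\Gamma'\vdash C}{\Gamma,\Delta,A\backslash B,\Gamma'\vdash C},
$$

where all antecedents are nonempty. Cut is admissible, and we do not use it.

A *Lambek grammar* $G$ is a finite set of entries $\alpha\mapsto A$, where $\alpha$ is a word and $A$ a type. Its language $L(G)$ consists of the strings $\alpha_1\cdots\alpha_n$ such that $A_1,\dots,A_n\vdash s$ is provable for some entries $\alpha_i\mapsto A_i$. It is *rigid* if no word has two entries. Throughout, $N$ is the number of entries and $m\ge2$ bounds the number of ports in an entry.

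## 3. Frames

### 3.1. Diagrams

A *diagram* is a row of *tokens* $0,1,\dots,n$ together with a partition of their ports into pairs, called *links*. Token $0$, the *goal*, has one port, of degree $-1$. Every other token is a word with a shape. We require:

- **(D1)** links, drawn above the row, do not cross;
- **(D2)** the degree of the right end of a link is that of its left end plus $1$;
- **(D3)** the tokens are connected by the links.

A port is *under* a link $e$ if it lies strictly between the ends of $e$. By (D1), a link with one end under $e$ has both ends under $e$.

**Lemma 3.1.** *(a) Suppose that the first link of a path is under $e$, and that no intermediate token of the path contains an end of $e$. Then all links of the path are under $e$.*

*(b) If $K\subseteq\{1,\dots,n\}$ and its complement in $\{0,\dots,n\}$ are both connected, then $K$ is an interval.*

*Proof.* A token containing no end of $e$ has all its ports under $e$ or none. This gives (a). For (b), suppose that $i<j<k$ with $i,k\in K$ and $j\notin K$. A path from $i$ to $k$ in $K$ has a link $e$ passing over $j$. By (a), a path from $j$ in the complement stays under $e$, so it cannot reach $0$. □

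### 3.2. Structural examples

The axioms of a proof of $A_1,\dots,A_n\vdash s$, when they are atomic, pair up the ports. Put the port of the succedent first, attach a word to each $A_i$, and erase the primitive types. We call the result a *frame*. Frames are a version with atomic axioms of the proof frames of Bonato and Retoré [6]. When all arguments are primitive, they carry the same information as the FA-structures of [4, 12].

The *flow graph* of a diagram has the ports as vertices. It has an arc from each producer to the ports that it governs, and from each demand to the port linked to it. Every port except the goal has exactly one predecessor. The next lemma is a form of the known correctness criteria for proof nets [14, 18]. We include a proof for our conventions.

**Lemma 3.2.** *The frames are exactly the diagrams such that:*

- **(F1)** *the flow graph has no cycle, so that it is a tree rooted at the goal;*
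- **(F2)** *every port governed by a demand $q$ is a descendant of $q$ in this tree;*
- **(F3)** *no argument headed by a demand has all its ports linked among themselves.*

*Proof.* We treat all sequents $\Gamma\vdash C$. The ports of $C$ come first, reversed and with degrees lowered by $1$, and the head of $C$ is the root. The right rule for $\backslash$ leaves the row of ports unchanged. The right rule for $/$ moves the ports of $A$ from the end to the front and lowers their degrees by $2$. In both cases (D1), (D2) and (F1)–(F3) hold for the premise if and only if they hold for the conclusion. Also, (F1) implies (D3).

A left rule inserts the row of its first premise next to $B$, after the inverse rotation in the case of $\backslash$. It hangs the tree of that premise under the head of $B$. This preserves the conditions; (F3) holds for $A$ because $\Delta$ is nonempty and is reached from the head of $A$. So every proof satisfies them.

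Conversely, assume the conditions and use induction on the number of connectives. We may suppose that $C$ is primitive. By (F2), the port $h$ linked to $C$ is the head of a type $T$ of $\Gamma$. If $T$ is primitive, then (F1) shows that we have an axiom. Otherwise let $T=B/A$, the other case being symmetric. Let $q$ be the head of $A$, and let $E$ consist of $q$ and its descendants.

The set $E$ is closed under links. By (F2) it contains every port governed by one of its members. It also contains the governor, if any, of each member other than $q$. Indeed, that governor is an ancestor, and the only ancestors outside $E$ are $h$ and the root. Hence $E$ consists of the ports of $A$ and of a set $\Delta$ of other types, nonempty by (F3). Regard $B$ and $A$ as two tokens. By Lemma 3.1(b), $\Delta$ immediately follows $T$. Both premises of the corresponding left rule inherit the conditions. □

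A *typing* of a diagram labels each link with a primitive type, the goal link with $s$. It is a typing *by $G$* if every token other than the goal becomes an entry of $G$. Let $\mathit{Fr}(G)$ be the set of frames that have a typing by $G$. Their strings of words form $L(G)$. Two grammars are *frame-equivalent* if they have the same frames.

**Example 3.3.** Take $\mathit{what}\mapsto n/(s/n)$, $\mathit{John}\mapsto n$, $\mathit{reads}\mapsto(n\backslash s)/n$ and $\mathit{sells}\mapsto n\backslash s$. With degrees as exponents, *what John reads sells* has the ports

$$
s^{-1}\quad\underbrace{n^{0}\;n^{-2}\;s^{-1}}_{\mathit{what}}\quad\underbrace{n^0}_{\mathit{John}}\quad\underbrace{n^{1}\;s^{0}\;n^{-1}}_{\mathit{reads}}\quad\underbrace{n^{1}\;s^0}_{\mathit{sells}} .
$$

Number them from $0$ to $9$. The links of its frame are $(0,9)$, $(1,8)$, $(2,7)$, $(3,6)$ and $(4,5)$.

### 3.3. Expansions

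Substitute the same shape for both ends of a link other than the goal link. The two ends become runs of consecutive ports, mirror images of each other, which we join by parallel links. A diagram obtained by doing this to any set of links is an *expansion*. An expansion of an expansion is an expansion.

**Lemma 3.4.** *An expansion $D'$ of a diagram $D$ is a frame if and only if $D$ is.*

*Proof.* If $D$ is a frame, substitute in its proof and replace each axiom $A\vdash A$ by its proof from atomic axioms. Conversely, identify each port of $D$ with the head of the shape substituted for it. It has the same predecessor and the same governor in $D'$ as in $D$. So (F1) and (F2) pass from $D'$ to $D$. A violation of (F3) in $D$ would give one in $D'$. □

A frame and its expansions have the same Curry–Howard λ-term up to η-conversion.

## 4. Flat Lambek grammars

### 4.1. The backbone of a diagram

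We define *phrases*, each with a *leader* and a *stem*. The set $\{1,\dots,n\}$ is a phrase. Its stem is the goal link, and its leader is the token linked to the goal. If $K$ is a phrase with leader $w$, then each connected component $K'$ of $K\setminus\{w\}$ is a *child phrase* of $w$. Its stem is the **longest** link between $w$ and $K'$, and its leader is the token of $K'$ on that link.

By induction, the complement of a phrase is connected. So phrases are intervals, the links between $w$ and $K'$ are nested, and the longest one is well defined.

The stems form a tree on the tokens, rooted at the goal, which we call the *backbone*. Two linked tokens stay in the same component until one of them is removed, so one is an ancestor of the other in the backbone. A link within one token is a *loop*. A link that is neither a stem nor a loop is a *gap link*.

**Lemma 4.1.** *Order the links leaving a phrase $K$ by their ends in $K$. Those before the stem go left, and those after it go right.*

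*Proof.* By symmetry, consider a link $e$ before the stem, and suppose that it goes right, to an ancestor $z$. Let $K_0\supseteq K$ be the child phrase of $z$ containing $K$. If $K_0=K$, then $e$ is longer than the stem, which is impossible. Otherwise the stem of $K_0$ is longer than $e$, so the leader of $K_0$ lies to the left of $K$. But the stem of $K$ is under $e$. By Lemma 3.1(a), so is the backbone path from the leader of $K$ to that of $K_0$. This is a contradiction. □

**Lemma 4.2.** *Let $w$ be the leader of $K$. Let $K_1,\dots,K_a$ be its child phrases on the left and $K'_1,\dots,K'_b$ those on the right, numbered outwards from $w$. Apart from loops, the ports of $w$ carry, from left to right:*

- *the links to $K_1,\dots,K_a$, each group ending with its stem;*
- *the links leaving $K$;*
- *the links to $K'_b,\dots,K'_1$, each group beginning with its stem.*

*The gap links leaving $K_i$ to the right all end in $w$. A gap link can leave $K_i$ to the left only if $i=a$, and it then leaves $K$. The symmetric statements hold for the $K'_j$.*

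*Proof.* By (D1), the links leaving $w$ to the left precede those leaving to the right, and links in one direction are nested. Since phrases are intervals, the stated order follows.

A gap link leaving $K_i$ ends in $w$ or in an ancestor of $w$, which lies outside $K$. If it goes right, it is under the stem of $K_i$ by Lemma 4.1, so it ends in $w$. If it goes left, it leaves $K$, and for $i<a$ it would cross the stem of $K_a$. □

### 4.2. Flat types

Flat types use two sorts of primitive types. The *constants* are $s$ and $\mathsf R_d,\mathsf L_d,\mathsf O_d$ for $d\in\mathbb Z$. Each *variable* has an integer *level*, and there are infinitely many variables of each level. A port of degree $d$ has a *kind* in the following cases.

| The port carries | Kind |
|---|---|
| a variable of level $d$, or $s$ with $d=0$ | $\mathsf h$ |
| a variable of level $d-1$ | $\mathsf l$ |
| a variable of level $d+1$ | $\mathsf r$ |
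| $\mathsf R_d$, $\mathsf L_d$, $\mathsf O_d$ | $\mathsf R^+$, $\mathsf L^+$, $\mathsf O^+$ respectively |
| $\mathsf R_{d-1}$, $\mathsf L_{d-1}$, $\mathsf O_{d-1}$ | $\mathsf R^-$, $\mathsf L^-$, $\mathsf O^-$ respectively |

A type is *flat* if all its ports have kinds and, after repeatedly deleting adjacent pairs $\mathsf O^+\mathsf O^-$ that carry the same constant, its sequence of kinds belongs to

$$
\big((\mathsf L^-)^*\,\mathsf l\big)^*\;(\mathsf R^-)^*\;\mathsf h\;(\mathsf L^+)^*\;\big(\mathsf r\,(\mathsf R^+)^*\big)^* .
$$

The port of kind $\mathsf h$ need not be the head. A grammar is flat if all its types are.

A type whose arguments are variables of level $0$, and whose head is $s$ or such a variable, has its kinds in $\mathsf l^*\mathsf h\,\mathsf r^*$. So the flat grammars of [4] are flat in our sense. Here and below we take $s$ not to be an argument in those grammars, as is the case in every output of the algorithm of [4].

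The *canonical typing* of a diagram is defined as follows. The goal link gets $s$. Every other stem gets a new variable, whose level is the degree of the stem's end in the child. Any other link, with left end of degree $d$, gets $\mathsf O_d$ if it is a loop, $\mathsf R_d$ if its left end is in the ancestor, and $\mathsf L_d$ if its right end is in the ancestor. Only loops lie under a loop, so Lemmas 4.1 and 4.2 show that **the canonical typing gives every word a flat type**.

**Example 4.3.** The backbone in Example 3.3 is the path *sells*, *what*, *reads*, *John*, and $(3,6)$ is the only gap link. The canonical typing is

$$
\mathit{what}\mapsto x/(\mathsf R_{-1}/y),\quad \mathit{John}\mapsto z,\quad \mathit{reads}\mapsto (z\backslash \mathsf R_{-1})/y,\quad \mathit{sells}\mapsto x\backslash s,
$$

where $x,z$ have level $0$ and $y$ has level $-1$.

The following converse is the central fact. Flatness constrains each type separately, yet it forces the whole depth-first search.

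**Lemma 4.4.** *Every typing of a diagram with flat types is obtained from the canonical typing by replacing each variable with a variable of the same level.*

*Proof.* By (D2), a link carrying $\mathsf R_d$, $\mathsf L_d$ or $\mathsf O_d$ has a $+$ port on the left and a $-$ port on the right. A link carrying a variable has ends $(\mathsf r,\mathsf h)$ or $(\mathsf h,\mathsf l)$. Only the goal link carries $s$. By (D1) and induction, the deleted pairs $\mathsf O^+\mathsf O^-$ are loops. The order of the remaining kinds allows no other loop.

Call the link at the $\mathsf h$ port of $w$ its *parent link*, and the token at the other end its *parent*.

*Parent links form no cycle.* Otherwise, let $u$ be the leftmost token of a cycle. Its parent link $e$ goes right, to an $\mathsf l$ port of a token $v$. The other link of the cycle at $u$ starts at an $\mathsf r$ port, so it is under $e$. By Lemma 3.1(a), the rest of the cycle is under $e$, including the parent link of $v$. Thus the $\mathsf h$ port of $v$ precedes one of its $\mathsf l$ ports, contrary to flatness.

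The parent links therefore form a tree rooted at the goal. Let $K(w)$ consist of $w$ and its descendants. It is an interval by Lemma 3.1(b).

*Links carrying $\mathsf R_d$.* Let $e$ be such a link, from a token $p$ to a token $u>p$. Let $g$ be the link at the last $\mathsf r$ port of $p$ before $e$. Then $g$ is the parent link of a child $w'$ of $p$, and $e$ is under $g$. We claim that $u\in K(w')$.

Start at $u$ and follow parent links as long as they go right. Every token visited is either $w'$ or wholly under $g$. We stop at a token $w\ge u$ whose parent link $f$ goes left, and $f$ is either $g$ or under $g$. The interval $K(w)$ contains $u$, so the parent of $w$ lies to the left of $u$. The right end of $e$ precedes the $\mathsf h$ port of $w$, by flatness if $w=u$. Hence $e$ is under $f$. The left end of $f$ is therefore an $\mathsf r$ port lying at or after the left end of $g$ and before that of $e$. By the choice of $g$, we have $f=g$. So $w=w'$, which proves the claim.

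The argument for $\mathsf L_d$ is symmetric.

It follows that all links other than loops join a token to one of its ancestors. So the components of $K(w)\setminus\{w\}$ are the sets $K(w')$ for the children $w'$ of $w$. Moreover, the parent link of $w'$ is the longest link between $w$ and $K(w')$. By induction from the goal, the sets $K(w)$ are the phrases and the parent links are their stems. The constants and the levels are then the canonical ones. □

### 4.3. Flat grammars as tree grammars

The *letter* of a flat entry is obtained by replacing each variable by its level. We identify the entry with the rule

$$x\to\ell(x_1,\dots,x_k).$$

Here $\ell$ is its letter, $x$ is the variable or the constant $s$ on its $\mathsf h$ port, and $x_1,\dots,x_k$ are the variables on its $\mathsf l$ and $\mathsf r$ ports, in order. A flat grammar is thus a tree grammar with start symbol $s$.

For a diagram $D$, let $\tau(D)$ be its backbone without the goal. Each token is labelled by its letter in the canonical typing, and its children are ordered by the ports of their stems.

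**Lemma 4.5.** *The map $\tau$ is injective. A diagram $D$ has a typing by a flat grammar $H$ if and only if $H$ generates $\tau(D)$.*

*Proof.* By Lemma 4.2, $\tau(D)$ determines the order of the tokens. It also determines which ports are left ends of links, and these data determine a non-crossing pairing. The second statement follows from Lemma 4.4. □

### 4.4. Flattening

The information on gap links will be passed along the backbone, much like Gazdar's slash features [10]. We need the construction for several sorts of labels.

Let $\mathcal P$ be a set of *labelled letters*, that is, letters with an additional label on each port, the same on both ends of a loop. A diagram is *accepted* by $\mathcal P$ if its links can be labelled so that each token other than the goal, with its letter, belongs to $\mathcal P$. We always record with a label the constant or level found on its port, which we call its *tag*.

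In a labelled diagram, the *boundary* of a phrase is the triple $(u,x,v)$. Here $x$ is the label of the stem, while $u$ and $v$ list the labels of the gap links leaving to the left and to the right, in the order of their ends in the phrase.

Loops omitted, the labels of a labelled letter $\ell$ read

$$\beta_1y_1\cdots\beta_ay_a\;\;\mu\,x\,\nu\;\;z_b\gamma_b\cdots z_1\gamma_1,$$

where the $y_i$, $x$ and the $z_j$ are on the ports of kind $\mathsf l$, $\mathsf h$ and $\mathsf r$. Write $\tilde\beta$ for the reverse of $\beta$. To this labelled letter we associate the rules

$$
(u\mu,x,\nu v)\to\ell\big((u_1,y_1,\tilde\beta_1),\dots,(u_a,y_a,\tilde\beta_a),(\tilde\gamma_b,z_b,v_b),\dots,(\tilde\gamma_1,z_1,v_1)\big),\tag{1}
$$

where $u_a=u$, $v_b=v$, and the other $u_i$ and $v_j$ are empty. We take $u$ empty if $a=0$, and $v$ empty if $b=0$. Otherwise $u$ ranges over the reversed subsequences of the labels on the $\mathsf R^+$ ports of a member of $\mathcal P$, and $v$ likewise for $\mathsf L^-$ ports. If the tag of $x$ is $s$, we require $u\mu$ and $\nu v$ to be empty and replace the left side by the start symbol $s$.

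**Lemma 4.6.** *The rules (1) generate exactly the trees $\tau(D)$ of the diagrams $D$ accepted by $\mathcal P$.*

*Proof.* In a labelled diagram, Lemma 4.2 shows that the boundaries of a phrase and of its children are related as in (1). The left component of a boundary is empty, or some $\tilde\gamma_j$ of the parent, or a prefix of the parent's left component. By induction from the goal, $u$ is in the prescribed range, and similarly $v$. So $\tau(D)$ is generated.

Conversely, take a derivation from $(u,x,v)$. We construct a connected row of labelled tokens with non-crossing links, whose unlinked ports lie under no link and read $uxv$, with kinds in $(\mathsf R^-)^*\mathsf h(\mathsf L^+)^*$.

Suppose that the first rule is (1). Take a token with that labelled letter and link its loops. Place the rows of its children around it, numbered outwards as in Lemma 4.2. For $i=1,\dots,a$, join the ports $y_i\tilde\beta_i$ of the $i$th left row to the ports $\beta_iy_i$ of the token by nested links. Do the same on the right. Only the outermost rows can retain unlinked ports, and these lie outside the new links. Equality of tags gives (D2). This completes the induction.

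For a derivation from $s$, link the last port to the goal. We obtain an accepted diagram. Putting a variable of the indicated level on each link tagged by a level, and its tag on every other link, gives a flat typing. By Lemma 4.4, the tree of this diagram is the derived tree. □

**Algorithm 1.** The transformation $\mathit{Level}(G)$

```
Input: a Lambek grammar G
Output: a flat Lambek grammar Level(G)
P := the empty set
for each entry α ↦ A and each letter with word α and the shape of A do
    label the ports of the letter with the primitive types of A
    if the ends of each loop agree, and any port tagged s is labelled s
    then add this labelled letter to P
end for
Form the rules (1) for P
Make each boundary a variable, whose level is the tag of its stem
Return the entries corresponding to these rules
```

**Theorem 4.7.** *Every Lambek grammar $G$ is frame-equivalent to the flat grammar $\mathit{Level}(G)$, which has at most $2\cdot36^mN^3$ entries.*

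*Proof.* The set $\mathcal P$ of Algorithm 1 accepts exactly the diagrams typed by $G$. By Lemmas 4.5 and 4.6, these are the diagrams typed by $\mathit{Level}(G)$. There are nine kinds, so an entry gives at most $2\cdot9^m$ letters. Each of $u$ and $v$ is determined by an entry and a subset of its ports, which leaves at most $2^mN$ choices. □

## 5. Discrete Lambek grammars

A Lambek grammar is *discrete* if it is flat and has no two entries $\alpha\mapsto A[x]$ and $\alpha\mapsto A[y]$, where $A[\diamond]$ is a type with one hole and $x,y$ are distinct variables. On flat classical grammars, this is the definition of [4].

If $A[x]$ and $A[y]$ are both flat, the kinds of the other ports determine the kind at the hole. So $x$ and $y$ have the same level, and the two entries have the same letter. Hence a flat grammar is discrete if and only if no two of its rules with the same letter differ in exactly one position.

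**Example 5.1.** Let $x,z$ have level $0$ and $y,t$ have level $-1$. The following grammar is discrete.

$$
\begin{array}{lcllcl}
\mathit{what}&\mapsto&x/(\mathsf R_{-1}/y)\qquad&\mathit{reads}&\mapsto&(z\backslash\mathsf R_{-1})/y,\quad(z\backslash t)/y\\
\mathit{John}&\mapsto&z&\mathit{thinks}&\mapsto&(z\backslash\mathsf R_{-1})/t,\quad(z\backslash t)/t\\
\mathit{sells}&\mapsto&x\backslash s
\end{array}
$$

It generates the sentences *what (John thinks)$^k$ John reads sells* for $k\ge0$, each with the usual frame for extraction of the object.

The next lemma plays the part of Lemma 5.2 and Theorem 5.5 of [4].

**Lemma 5.2.** *In a discrete grammar, each tree is derived from at most one nonterminal, and at most one nonterminal fits each context.*

*Proof.* Consider a tree $\ell(t_1,\dots,t_k)$. By induction the $t_i$ determine their nonterminals. The letter tells whether the left side of the rule is $s$. If it is not, discreteness determines it.

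Only $s$ fits $\diamond$. For a context $c[\ell(t_1,\dots,\diamond,\dots,t_k)]$, the left side of the rule at $\ell$ is determined by $c$, by induction. The nonterminals of the $t_i$ are determined as above. Discreteness then determines the variable at the hole. □

One might hope to do without flatness, or to use subproofs instead of phrases. Call $G$ *substitutable* if its set of η-long normal proofs, written as λ-terms up to renaming of variables, contains $C'[t']$ whenever it contains $C[t]$, $C[t']$ and $C'[t]$. Recall that a class containing an infinite strictly increasing chain of languages and its union cannot be identified from positive examples [11, 12].

**Proposition 5.3.** *The frame languages of each of the following classes include such a chain and its union:*

1. *the Lambek grammars in which no two types of a word differ at exactly one port;*
2. *the substitutable Lambek grammars.*

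*Proof.* (1) Consider the rigid grammar $b\mapsto s/(p/q)$, $a\mapsto(p/q)/(p/q)$, $c\mapsto p/q$. A long normal term of type $p$ is $c\,y$ or $a(\lambda y'.t)\,y$, and by linearity it has exactly one free variable. So the frames are $F_0,F_1,\dots$, one for each string $ba^kc$. The grammar

$$b\mapsto s/(p_0/q_0),\qquad a\mapsto(p_i/q_i)/(p_{i+1}/q_{i+1})\ \ (i<n),\qquad c\mapsto p_i/q_i\ \ (i\le n)$$

belongs to the class and has exactly the frames $F_0,\dots,F_n$.

(2) The long normal proofs of the rigid grammar $a\mapsto s/(s/p)$, $b\mapsto s/q$, $c\mapsto(q/p)/q$, $d\mapsto q$ are the terms

$$M_n=a(\lambda y_1.\cdots a(\lambda y_n.\,b\,U_n)\cdots),\qquad U_0=d,\quad U_i=c\,U_{i-1}\,y_i .$$

Suppose that $M_n=C[t]$. If $t$ contains the whole subterm $b\,U_n$, then $t$ determines $n$ and $C$. Otherwise $C$ determines $n$ and $t$. So every subset of $\{M_0,M_1,\dots\}$ satisfies the substitution condition.

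Finally, every finite set of frames is generated by a Lambek grammar. Collect the entries of their canonical typings, with distinct variables throughout. Each variable is the left side of a single rule, so no further tree is generated. □

## 6. Rigid grammars and generative capacity

Discrete Lambek grammars contain the discrete classical grammars, so they put no bound on ambiguity. They also contain the product-free rigid grammars of [5, 6].

**Theorem 6.1.** *If $G$ is a rigid Lambek grammar, then $\mathit{Level}(G)$ is discrete.*

*Proof.* A letter determines its word, and hence its labels. Two distinct rules (1) with the same letter must therefore differ in $u$ or in $v$. A change of $u$ changes both the left side and the $a$th nonterminal on the right. The same argument applies to $v$. So the rules differ in at least two positions. □

For classical grammars, discreteness restricts the string languages. A word has at most one type of each of the forms $x$, $s/x$ and $x\backslash s$. Over $n$ words there are therefore at most $(3n+1)^{3n}$ possible sets of two-word sentences, which is less than $2^{n^2}$ for large $n$. In the Lambek calculus this restriction disappears.

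**Theorem 6.2.** *For every Lambek grammar $G$ there is a discrete Lambek grammar $H$ such that every frame of $G$ has an expansion in $\mathit{Fr}(H)$, and every frame of $H$ is an expansion of a frame of $G$. Thus $G$ and $H$ have the same sentences, with the same λ-terms up to η-conversion. In particular, every context-free language without the empty word has a discrete Lambek grammar.*

*Proof.* By Theorem 4.7 we may assume that $G$ is flat, with variables $x_1,x_2,\dots$. Choose a shape $\sigma_i$ with $im+1$ ports. We say that $\mathsf l$ ports point left and $\mathsf r$ ports point right.

For each entry of $G$, and each choice of a direction for its $\mathsf h$ port (left if it carries $s$), we form an entry of $H$. Substitute $\sigma_i$ for each occurrence of $x_i$. This port becomes a run of ports, all pointing in its direction. The *outer* port of the run is its last port if it points left, and its first otherwise.

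- If the old port is $\mathsf r$, or is $\mathsf h$ and points left, put a new variable $x_i^{\mathsf R}$ on the outer port. On the other ports put the constants that give them kind $\mathsf R^+$ or $\mathsf R^-$, respectively.
- In the other two cases use a new variable $x_i^{\mathsf L}$ and constants $\mathsf L_d$ symmetrically.

Choose the level of each new variable so that the outer port of a run replacing an $\mathsf h$ port has kind $\mathsf h$. This depends only on $x_i$ and the direction. Since the runs at the two ends of a link are mirror images, the other outer ports have kinds $\mathsf r$ and $\mathsf l$ as before. So $H$ is flat.

A group $\mathsf r(\mathsf R^+)^j$ or $(\mathsf L^-)^j\mathsf l$ coming from $x_i$ now has $im\le j<(i+1)m$. Similarly, the numbers of $\mathsf R^-$ and $\mathsf L^+$ ports reveal the variable on the $\mathsf h$ port. Thus a letter of $H$ determines its entry, and $H$ is discrete.

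Given a frame typed by $G$, expand each link carrying $x_i$ by $\sigma_i$. The result is a frame of $H$. Conversely, in a frame typed by $H$, the outer ports are the ends of the stems other than the goal link, by Lemma 4.4. The two runs on a stem have equal length. By Lemma 4.2, they are joined by parallel links. Contracting these runs gives a diagram typed by $G$, which is a frame by Lemma 3.4.

The last statement follows from the theorem of Bar-Hillel, Gaifman and Shamir [2] that every context-free language without the empty word has a categorial grammar with primitive arguments. □

**Remark 6.3.** The frames of $H$ carry more information than those of $G$, so this theorem does not make all Lambek grammars learnable from their own frames. It is the analogue of Sakakibara's reversible normal form for context-free grammars [20]. For string languages alone, compare Safiullin's theorem on Lambek grammars with unique type assignment [19].

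## 7. Discrete Lambek grammars are learnable

### 7.1. Characteristic samples

A flat grammar may generate trees that do not come from frames. So a sample built from its rules, as in [4], might never be presented. We first show that correctness can be checked along the backbone with finite memory. Like Pentus's theorem [17] and its refinement to proofs by Kanazawa and Salvati [13], this yields a context-free description of a Lambek grammar. We need it for the particular tree $\tau$, which a learner can compute without knowing the grammar.

**Lemma 7.1.** *For every Lambek grammar $G$, one can construct a tree grammar for $\tau(\mathit{Fr}(G))$ with $m^{O(m)}N^3$ rules. If $G$ is flat, $m^{O(m)}N$ rules suffice.*

*Proof.* Consider labellings of the links by closed intervals with distinct rational endpoints, and write $I(p)$ for the interval at a port $p$. We claim that a diagram satisfies (F1) and (F2) if and only if it has such a labelling in which:

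- the ports governed by a producer $p$ have pairwise disjoint intervals, strictly contained in $I(p)$;
- if a demand $q$ governs $p$, then $I(p)\subseteq I(q)$.

Given (F1), choose intervals satisfying the first condition from the root of the flow tree downwards. Then (F2) gives the second condition.

Conversely, strict containment excludes cycles, so (F1) holds. The flow tree branches only at producers, so incomparable ports have disjoint intervals. If a demand $q$ governs $p$, the two ports are therefore comparable. The producer $p$ is not an ancestor of $q$, since that would give $I(q)\subsetneq I(p)$. So (F2) holds, and the claim is proved.

Both conditions concern one token at a time, and (F3) depends only on the loops of each letter. Take the labelled letters of Algorithm 1 that satisfy (F3), and add intervals to their labels in all ways meeting the two conditions. By Lemmas 3.2 and 4.6, the rules (1) then generate $\tau(\mathit{Fr}(G))$.

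There are infinitely many rules, but their set is invariant under the increasing bijections of $\mathbb Q$. Replace each boundary by its orbit under this group. No new tree is generated, because a derivation with orbits can be lifted from the root downwards. At each node, choose a rule representing the one used there, and transform it so that its left side is the boundary already chosen for that node.

A rule involves at most $3m$ intervals. Two finite tuples of rationals with the same order type lie in the same orbit, and there are at most $(6m)^{6m}$ order types for the endpoints. The first bound now follows from the count in Theorem 4.7.

If $G$ is flat, Lemma 4.4 lets us use each entry with its own letter only. Apart from intervals, $u$ and $v$ are then sequences of at most $m$ constants $\mathsf R_d$, respectively $\mathsf L_d$, with $|d|\le m$. There are at most $(2m+2)^m$ choices for each. □

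A finite subset $\mathcal C$ of a set $X$ of frames is a *characteristic sample* for $X$ if, for every discrete grammar $H$,

$$\mathcal C\subseteq \mathit{Fr}(H)\quad\text{implies}\quad X\subseteq\mathit{Fr}(H).$$

The next argument is the usual one for reversible languages [1, 4, 20].

**Lemma 7.2.** *If $\tau(X)$ is generated by a tree grammar with $r$ rules, then $X$ has a characteristic sample of at most $r$ frames.*

*Proof.* Remove useless rules. For each nonterminal $B$, choose a context $c_B$ that it fits, with $\diamond$ for the start symbol. In order of increasing minimal height, choose a tree $t_B=\ell(t_{B_1},\dots,t_{B_k})$ using some rule $B\to\ell(B_1,\dots,B_k)$. For every rule $B\to\ell(B_1,\dots,B_k)$, put into $\mathcal C$ the frame whose tree is

$$c_B[\ell(t_{B_1},\dots,t_{B_k})].$$

Let $H$ be discrete with $\mathcal C\subseteq\mathit{Fr}(H)$. Then $H$ generates $c_B[t_B]$, so some nonterminal $\theta(B)$ of $H$ fits $c_B$ and derives $t_B$. By Lemma 5.2, either property determines $\theta(B)$. Since $H$ generates the displayed tree, it has the rule $\theta(B)\to\ell(\theta(B_1),\dots,\theta(B_k))$. Also, $\theta$ maps the start symbol to $s$. So $H$ generates all of $\tau(X)$, and Lemma 4.5 applies. □

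### 7.2. An inference algorithm

A *presentation* of a nonempty set is an infinite sequence listing exactly its elements. An algorithm *identifies* a class of grammars from frames if, for every $G$ in the class and every presentation of $\mathit{Fr}(G)$, its outputs on the initial segments are eventually equal to one grammar, frame-equivalent to $G$ [11].

Algorithm 2 applies the merging step of [4] to canonical typings. It neither searches for proofs nor needs a bound on the size of types.

**Algorithm 2.** The inference algorithm *infer*

```
Input: a finite sequence S of frames
Output: a discrete Lambek grammar infer(S)
H := the empty grammar
for each frame F of S, in order, do
    compute the backbone of F and its canonical typing, with new variables
    add the resulting entries to H
    while H has entries α ↦ A[x] and α ↦ A[y] with distinct variables x, y do
        replace the newer of x, y by the older throughout H
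    end while
end for
Return H
```

**Lemma 7.3.** *The grammar $\mathit{infer}(S)$ is discrete, and $\mathit{Fr}(\mathit{infer}(S))$ is the least frame language of a discrete grammar that contains $S$. Appending a frame of this language to $S$ does not change the output. The running time is $O(n^2)$, where $n$ is the total number of ports in $S$.*

*Proof.* Merged variables have the same level, so the grammar stays flat. It is discrete when the loop ends. Merging preserves typings, so all frames of $S$ are generated.

Let $H'$ be discrete with $S\subseteq\mathit{Fr}(H')$, and fix a typing by $H'$ of each frame of $S$. By Lemma 4.4, these typings define a map $\theta$ on variables that sends every entry created by the algorithm to an entry of $H'$. Whenever $x$ and $y$ are merged, the discreteness of $H'$ gives $\theta(x)=\theta(y)$. So $\theta$ continues to send entries to entries, and $\mathit{Fr}(\mathit{infer}(S))\subseteq\mathit{Fr}(H')$.

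Now append a frame that is already generated. Apply the same argument with $H'=\mathit{infer}(S)$ and with $\theta$ the identity on the old variables. No two old variables are merged. A new variable and its image under $\theta$ derive a common tree, so by Lemma 5.2 they have been merged when the loop ends. The output is unchanged.

There are at most $n$ phrases, and the children of each are found in time $O(n)$. There are $O(n)$ merges and searches for a merge. For one search, write each rule as a string consisting of its letter and its nonterminals. Radix sorting these strings and their reversals gives integer names to all prefixes and suffixes in time $O(n)$. Sorting the variable positions by the pair (preceding prefix, following suffix) then finds a merge, if there is one, in time $O(n)$. □

**Theorem 7.4.** *Let $G$ be any Lambek grammar. On every presentation of $\mathit{Fr}(G)$, Algorithm 2 converges to a discrete grammar whose frame language is the least one, among those of discrete grammars, that contains $\mathit{Fr}(G)$.*

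*In particular, the class of discrete Lambek grammars is identifiable from frames by a quadratic-time algorithm. For a discrete target, the algorithm never generates a frame outside $\mathit{Fr}(G)$, and it has converged once it has seen a fixed set of at most $m^{O(m)}N$ frames.*

*Proof.* By Lemmas 7.1 and 7.2, $\mathit{Fr}(G)$ has a characteristic sample $\mathcal C$, of the stated cardinality when $G$ is discrete. Let $S$ be an initial segment containing $\mathcal C$. The grammar $\mathit{infer}(S)$ is discrete and generates $\mathcal C$, so it generates $\mathit{Fr}(G)$. By Lemma 7.3, later examples do not change it. The same lemma shows that, at every stage, the conjectured language is contained in $\mathit{Fr}(H')$ for each discrete $H'$ that generates $\mathit{Fr}(G)$. When $G$ is discrete, we may take $H'=G$. □

**Remark 7.5.** It is decidable whether a Lambek grammar $G$ is frame-equivalent to a discrete one: compute $\mathcal C$ and compare the regular languages $\tau(\mathit{Fr}(G))$ and $\tau(\mathit{Fr}(\mathit{infer}(\mathcal C)))$.

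Theorem 7.4 bounds the number of frames in the sample, not their size. Already for classical grammars, the smallest structure can be exponentially large. We do not know whether the exponential dependence on $m$ is necessary.

### 7.3. Proofs with arbitrary axioms

A proof with atomic axioms reveals the shapes of the lexical types. The structures of Bonato and Retoré need not do so. Given a proof from $G$ with arbitrary axioms $A\vdash A$, treat the two occurrences of $A$ in each axiom as single ports. The frames obtained in this way form the set

$$\mathit{Fr}^*(G)=\{F:\text{some expansion of }F\text{ belongs to }\mathit{Fr}(G)\}.$$

It has the same strings as $\mathit{Fr}(G)$. The learner is not told which examples are fully expanded.

**Theorem 7.6.** *There is a polynomial-time algorithm which, for every discrete Lambek grammar $G$ and every presentation of $\mathit{Fr}^*(G)$, converges to a discrete grammar $H$ with $\mathit{Fr}^*(H)=\mathit{Fr}^*(G)$.*

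*Proof.* Let $M$ be the set of frames of $\mathit{Fr}(G)$ that have no proper expansion in $\mathit{Fr}(G)$. Since shapes have at most $m$ ports, every member of $\mathit{Fr}^*(G)$ has an expansion in $M$. So $M$ is also the set of members of $\mathit{Fr}^*(G)$ with no proper expansion in $\mathit{Fr}^*(G)$.

Let $Y$ be the set of diagrams whose links can be labelled by subtypes of the types of $G$, not all primitive, so that the goal link carries $s$ and each word receives one of its types. By Lemma 4.6, with one more bit recording whether a compound label has occurred, $\tau(Y)$ is regular. We have $M=\mathit{Fr}(G)\setminus Y$, and $\tau$ is injective. So $\tau(M)$ is regular, and $M$ has a characteristic sample $\mathcal C$.

On input $F_1,\dots,F_t$, let $S_{i,t}$ list those of $F_1,\dots,F_i$ that have no proper expansion among $F_1,\dots,F_t$. Output $\mathit{infer}(S_{i,t})$ for the least $i\le t$ such that

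$$F_1,\dots,F_t\in\mathit{Fr}^*(\mathit{infer}(S_{i,t})).$$

The value $i=t$ always qualifies.

Choose $j$ with $\mathcal C\subseteq\{F_1,\dots,F_j\}$. For large $t$ and all $i\le j$, the list $S_{i,t}$ equals the list $S_i$ of members of $M$ among $F_1,\dots,F_i$. By Lemma 7.3,

$$\mathit{Fr}^*(\mathit{infer}(S_i))\subseteq\mathit{Fr}^*(G).$$

Equality holds for $i=j$, since $\mathit{infer}(S_j)$ generates $M$. Every $i<j$ for which the inclusion is strict is eventually rejected for good. The algorithm therefore converges to a correct grammar.

As for time, whether one frame expands another is checked by comparing their shapes and links. To test whether $F\in\mathit{Fr}^*(H)$, we must choose for each token an entry obtained by filling its shape with types, so that the two ends of each link receive the same type. These are constraints on single tokens and on pairs of linked tokens. The graph of tokens is outerplanar by (D1), so it has treewidth at most $2$. Dynamic programming decides the question in polynomial time. □

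By Theorem 6.1, both learning theorems apply in particular to every rigid Lambek grammar.

### 7.4. An example

**Example 7.7.** Add $\mathit{thinks}\mapsto(n\backslash s)/s$ to the grammar of Example 3.3, and take the frames of *what (John thinks)$^k$ John reads sells* for $k=0,1,2$. In each of them, the longest link from *what* into the relative clause reaches *reads*. So the backbone visits the verbs of that clause from the innermost outwards, against the order of the proof tree. Writing $\mathsf R$ for $\mathsf R_{-1}$, the canonical typings give

$$
\begin{array}{lcl}
\mathit{sells}&\mapsto&x_1\backslash s,\quad x_2\backslash s,\quad x_3\backslash s\\
\mathit{what}&\mapsto&x_1/(\mathsf R/y_1),\quad x_2/(\mathsf R/y_2),\quad x_3/(\mathsf R/y_3)\\
\mathit{John}&\mapsto&z_1,\ \dots,\ z_6\\
\mathit{reads}&\mapsto&(z_1\backslash\mathsf R)/y_1,\quad(z_2\backslash t_1)/y_2,\quad(z_4\backslash t_2)/y_3\\
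\mathit{thinks}&\mapsto&(z_3\backslash\mathsf R)/t_1,\quad(z_5\backslash t_3)/t_2,\quad(z_6\backslash\mathsf R)/t_3 .
\end{array}
$$

The entries of *sells* merge the $x_i$, and those of *John* merge the $z_i$. The entries of *what* then merge the $y_i$. Next, *reads* gives $t_1=t_2$ and *thinks* gives $t_1=t_3$. The output is the grammar of Example 5.1, so extraction at every depth has been learned from three examples.

A fourth frame, for *John reads* with an intransitive verb, adds the entry $\mathit{reads}\mapsto z\backslash s$. No rigid Lambek grammar has these four frames, because *reads* occurs with two shapes. No classical derivation yields the first three, because they use a hypothesis.
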